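# A Faster Relaxation Scheme for Counting Linear Extensions, with a Subquadratic Sampler for Sparse Posets

Claude

*Autonomous unpublished manuscript*

## Abstract

The number $\ell(P)$ of linear extensions of a poset $P$ can be estimated by comparing $P$ with a relaxation $R$ whose count is known. The scheme of Talvitie et al. (IJCAI 2018) reaches relative error $\varepsilon$ with $O(r^2\varepsilon^{-2})$ sampler calls, where $r=\ln(\ell(R)/\ell(P))$, but their sampler was only shown to have finite expected running time. We give a scheme whose *total* expected time is $\tilde O(m\sqrt{n(1+r)}\,\varepsilon^{-2})$, assuming unit-cost real arithmetic. Here $n$ is the number of elements and $m$ is the total size of the graphs that specify $P$ and $R$. In the same model we sample an almost uniform linear extension in expected time $\tilde O(m\sqrt n)$. For sparse graphs and fixed accuracy, sampling thus takes subquadratic time, and so does counting when $r\le n^{1-c}$ for a constant $c>0$.

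## 1 Introduction

A hard counting problem often has an easy relative, obtained by dropping some constraints. Monte Carlo methods can then estimate the ratio of the two counts. One would like the cost to fall as the two problems get closer. Proving this requires control of both the number of samples and the time spent on each.

We study this question for the linear extensions of a partial order on $n$ elements. Counting them is #P-hard [Brightwell and Winkler, 1991], but the count can be approximated in polynomial time [Dyer et al., 1991]. For a long time the best worst-case bounds were $O(n^3\log n)$ for sampling [Bubley and Dyer, 1999; Huber, 2006] and $\tilde O(n^5\varepsilon^{-2})$ for counting. Wang [2026] recently lowered them to $\tilde O(n^2)$ and $\tilde O(n^4\varepsilon^{-2})$. These are the best worst-case bounds we know of in the literature, even for sparse inputs.

The relaxation Tootsie Pop scheme of Talvitie et al. [2018b] starts from a relaxation $R$ of the input $P$. Their Theorem 1 bounds the number of sampler calls by $O(r^2\varepsilon^{-2}\log\delta^{-1})$, where $r=\ln(\ell(R)/\ell(P))$ and $\delta$ is the error probability. Each call draws a point subject to generalized order constraints, and their Theorem 3 shows that its expected time is finite.

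In this paper we bound the total time. Let $m$ be $n$ plus the number of arcs in the acyclic graphs that specify $P$ and $R$. With unit-cost real arithmetic and $\ell(R)$ given, our scheme, *relaxation annealing*, runs in expected time
$$\tilde O\big(m\sqrt{n(1+r)}\;\varepsilon^{-2}\log\delta^{-1}\big).$$
The empty relaxation already gives $\tilde O(mn\varepsilon^{-2})$ for constant $\delta$, which is at most $\tilde O(n^3\varepsilon^{-2})$ on every poset. When $m=\tilde O(n)$, a close relaxation brings the exponent of $n$ from $2$ down to $3/2$. We also sample almost uniformly under $m$ generalized order constraints in expected time $\tilde O(m\sqrt n)$, with no relaxation or warm start. This is subquadratic whenever $m\le n^{3/2-c}$.

The scheme adds a soft barrier of adjustable strength $\alpha$ to the constraints. Doubling $\alpha$ takes about $\sqrt{\alpha m}$ annealing steps. Our main technical result is that one step can be made in time about $m+\sqrt{mn/\alpha}$. To achieve this, we replace the barrier by a random piecewise linear potential and simulate Hamiltonian motion exactly on a spanning tree.

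Section 2 states the problem and reviews the techniques we build on. Section 3 gives the scheme, and Section 4 the sampler it needs. Section 5 compares the resulting bounds, and Section 6 discusses their limitations.

## 2 The Problem and Existing Techniques

A poset is given by a directed acyclic graph whose transitive closure is the order relation, for example by its cover graph. A poset $R$ on the same elements is a *relaxation* of $P$ if every relation of $R$ holds in $P$. An *$(\varepsilon,\delta)$-approximation* is an estimate that is within a factor $1+\varepsilon$ of the true value with probability at least $1-\delta$. We assume $\varepsilon\le1$ and $\delta\le1/2$.

Time is measured on a real RAM. Arithmetic, comparisons, square roots, $\exp$, $\ln$, and uniform and Gaussian random numbers have unit cost. We round only numbers whose integer parts have logarithmically many bits. Put $N=n/\varepsilon$ for counting and $N=n/\delta$ for sampling. The notation $\tilde O$ hides powers of $\log N$.

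### 2.1 Annealing

Annealing writes a ratio of counts as a product of ratios that are easier to estimate. Banks et al. [2017] and Talvitie et al. [2018b] generate the intermediate problems by the Tootsie Pop algorithm [Huber and Schott, 2010]; see also Talvitie and Koivisto [2024]. For Gibbs distributions, Štefankovič et al. [2009] showed that an adaptive schedule needs only about the square root of the log-ratio many steps. Our Lemma 3 is a version of their principle.

Trading the number of steps against the cost of a step is the idea of Gaussian cooling [Cousins and Vempala, 2018]. Annealing the strength of a barrier appears in the polytope algorithms of Lee and Vempala [2018] and Gu et al. [2026].

### 2.2 Hamiltonian Monte Carlo

Randomized Hamiltonian Monte Carlo can relax in the square root of the time that a diffusion needs [Lu and Wang, 2022; Eberle and Lörler, 2024]. Liu et al. [2026] use this effect for convex bodies. Our spectral gap proof adapts the Poisson equation argument of this literature, which goes back to Dolbeault et al. [2015].

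We borrow four more ideas: exact simulation of piecewise explicit trajectories [Pakman and Paninski, 2014], postponing the checks of distant constraints [Mangoubi and Vishnoi, 2019], path updates on a low-stretch tree [Kelner et al., 2013], and tuning the move of one point using the other points of an ensemble [Goodman and Weare, 2010].

### 2.3 Tools and Conventions

Let $L=\lceil C\log_2N\rceil$, where the constant $C$ is chosen last. A quantity is *polynomial* if it is at most $(NL)^{O(1)}$, with constants independent of $C$. It is *negligible* if it is at most a polynomial times $2^{-L}$.

The analysis excludes polynomially many events of negligible probability, called *failures*, and counts failed runs as taking zero time. This loses nothing. Stop the algorithm, with an arbitrary output, after $N$ times its worst-case time bound. By Markov's inequality this adds at most $1/N$ to the error probability. For large $C$, failures add at most another $1/N$ to it, and at most $1$ to the expected time.

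We use three known facts.

**Fact A.** Marginals and independent sums of log-concave random variables are log-concave [Prékopa, 1973]. If $S$ is a real log-concave variable and $\|S\|^2=\mathbb ES^2$, then for all $u>0$,
$$\Pr(|S|>u\|S\|)\le e^{1-u},\qquad \Pr(|S|\le u\|S\|)\le C_0u,$$
where $C_0\ge1$ is an absolute constant [Lovász and Vempala, 2007; Carbery and Wright, 2001].

For a positive definite matrix $A$, say that a distribution $\pi$ satisfies $\mathrm{PI}(A)$ if $\operatorname{Var}_\pi f\le\mathbb E_\pi[\nabla f^\top A^{-1}\nabla f]$ for all smooth compactly supported $f$.

**Fact B.** Let $\pi\propto e^{-V}$ with $V$ smooth and convex. If $\nabla^2V\succeq A$ on a convex set of probability at least $1/2$, then $\pi$ satisfies $\mathrm{PI}(cA)$ for an absolute constant $c>0$.

Indeed, $\pi$ conditioned on that set satisfies $\mathrm{PI}(A)$ [Brascamp and Lieb, 1976]. Log-concave distributions within total variation distance $1/2$ have the same Poincaré constant up to an absolute factor [Milman, 2009]. We apply this in the coordinates $A^{1/2}x$.

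The *Laplacian* of a weighted graph on $\{0,\dots,n\}$ is always taken with row and column $0$ deleted.

**Fact C.** Given a connected weighted graph with $m\le n^2$ edges and Laplacian $G$, one can compute in expected time $\tilde O(m)$ a weighted spanning tree whose Laplacian $T_0$ satisfies $T_0\preceq G$ and $\operatorname{tr}(T_0^{-1}G)=\tilde O(n)$, except with probability $2^{-L}$.

To see this, first compute a sparsifier with $\tilde O(n)$ edges and $G/2\preceq G'\preceq G$ [Spielman and Teng, 2011]. Then take a spanning tree of it with polylogarithmic average stretch [Elkin et al., 2008], using reciprocal weights as lengths. The total stretch equals $\operatorname{tr}(T_0^{-1}G')$.

## 3 Relaxation Annealing

We use the same continuous embedding as Talvitie et al. [2018b]. A *generalized order constraint* on $x\in\mathbb R^n$ has the form $x_a-x_b\le c$, with $1\le a<b\le n$ and $0\le c\le1$. Put $x_0=0$, and let $E_0$ consist of the $2n$ constraints $x_a-x_0\le1$ and $x_0-x_a\le0$ that define the unit cube.

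A *system* $F$ consists of $E_0$ and at most one generalized order constraint for each pair. Its solution set $\Omega_F$ contains the simplex $0\le x_1\le\dots\le x_n\le1$, so $1/n!\le\operatorname{vol}\Omega_F\le1$.

Number the elements along a linear extension of $P$. The arcs of $R$, with $c=0$, give a system $F$. Adding the arcs of $P$ gives a system $E\supseteq F$. Then $\operatorname{vol}\Omega_F=\ell(R)/n!$ and $\operatorname{vol}\Omega_E=\ell(P)/n!$, and sorting a uniform point of $\Omega_E$ gives a uniform linear extension of $P$ [Stanley, 1986].

From now on $E$ is any system and $m=|E|\le n^2$. We may assume that $n$ exceeds a large constant, since adding unconstrained coordinates changes no volume.

### 3.1 Soft Constraints

Let $\Lambda=2^J$ be the least power of two that is at least $n^4L$. Put
$$\eta=\frac1{n(n+1)},\qquad M=m(J+1),\qquad \psi(y)=\ln(1+e^{-y}).$$
For a constraint $k\in E$ that reads $x_a-x_b\le c$, let $s_k(x)=c+\eta-x_a+x_b$. A *factor* is a pair $(k,j)$ with *level* $j\in\{0,\dots,J\}$. Weights $w_{kj}\in[0,1]$ on the $M$ factors define
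$$V_w(x)=\sum_{k,j}w_{kj}\,\psi\big(2^js_k(x)\big),\qquad Z(w)=\int_{\mathbb R^n}e^{-V_w},\qquad \pi_w=\frac{e^{-V_w}}{Z(w)}.$$
The function $V_w$ is smooth, convex and nonnegative.

For a system $F\subseteq E$, define the weight vector $w[F,\alpha]$ as follows. Level $0$ has weight $\alpha$ for every $k\in E$. For $k\in F$, levels $1,\dots,J-1$ have weight $\alpha$ and level $J$ has weight $1$. All other weights are zero. Thus level $J$ enforces the constraints of $F$, and the lower levels form a barrier of strength $\alpha$.

**Lemma 1.** *Let $F\subseteq E$ be a system and suppose $w_{kJ}=1$ for all $k\in F$. Then*

*(a) $Z(w)\le3\operatorname{vol}\Omega_F$;*

*(b) $V_{w[F,\alpha]}\le1+\alpha M$ on $\Omega_F$, and hence $Z(w[F,\alpha])\ge e^{-1-\alpha M}\operatorname{vol}\Omega_F$;*

*(c) the complement of $[-1,2]^n$ has negligible probability under $\pi_w$.*

*Proof.* (a) Let $\Delta(x)\ge0$ be the largest violation at $x$ of a constraint of $F$. Since $\psi(y)\ge(-y)_+$, we have $V_w\ge\Lambda(\Delta-\eta)_+$. The point with coordinates $a/(n+1)$ satisfies every constraint with slack at least $1/(n+1)$. Dilating $\Omega_F$ about this point by the factor $1+(n+1)t$ therefore covers $\{\Delta\le t\}$. So that set has volume at most $e^{t/\eta}\operatorname{vol}\Omega_F$, and
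$$Z(w)\le\operatorname{vol}\Omega_F\int_0^\infty\Lambda e^{-\Lambda t}e^{1+t/\eta}\,dt\le3\operatorname{vol}\Omega_F .$$

(b) On $\Omega_F$ we have $s_k\ge-1$ for all $k$, and $s_k\ge\eta$ for $k\in F$. Level $0$ contributes at most $2\alpha m$. Each intermediate level contributes at most $\alpha m$, and level $J$ at most $me^{-\Lambda\eta}\le1$.

(c) We have $V_w\ge V_\square$, where $V_\square(x)=\Lambda\sum_a\operatorname{dist}(x_a,[-\eta,1+\eta])$. The integral of $e^{-V_\square}$ is $(1+2\eta+2/\Lambda)^n\le2$, and the part outside $[-1,2]^n$ is at most $e^{-\Lambda(1-\eta)}$. By (b), $Z(w)\ge Z(w[E,1])\ge e^{-1-M}/n!$. The probability is thus at most $e^{-\Lambda/2}$. ∎

On $[-1,2]^n$ we have $|s_k|\le5$ and $\psi(2^js_k)\le4\Lambda$.

Let $j_k$ be the highest level at which constraint $k$ has positive weight. For $1/M\le\beta\le1$, call $w$ *$\beta$-regular* if

- $w_{kJ}=1$ for all $k\in E_0$, and
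- $w_{kj}\ge\beta$ for all $k\in E$, whenever $j=0$ or $j<j_k$.

### 3.2 Ensembles and Links

The algorithm maintains an *ensemble* of $B=L+1$ points. We say that the ensemble is *at $w$* if its law is $\Pi_w=\pi_w^{\otimes B}$. The following lemma is proved in Section 4.

**Lemma 2.** *For every $\beta$-regular $w$ there is a Markov kernel $S_w$ on ensembles, called a sweep, with the following properties.*

*(a) If a measure $\nu\le\Pi_w$ has total mass $|\nu|$, then $\nu S_w$ is within negligible total variation distance of $|\nu|\,\Pi_w$.*

*(b) On an input with law $\Pi_w$, a sweep can be simulated, barring a failure, in expected time $\tilde O(m+\sqrt{mn/\beta})$.*

We use sweeps in two ways.

**Observations.** Given an ensemble at $w$, we compute a possibly randomized statistic with polynomially many values, and then sweep. Apply Lemma 2(a) to the law of the ensemble restricted to each value of the statistic. It follows that the new ensemble can be coupled, barring a failure, with an ensemble at $w$ that is independent of the statistic. By induction we may treat the ensemble as independent of all past observations. Outside the sweeps, the algorithm will base its decisions only on observations.

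**Links.** A *link* from $w$ to $w'$ consists of a known number $\kappa$ and a random variable $W$, computed in time $O(M)$ from $X\sim\pi_w$ and fresh randomness. We require that
$$\kappa\,\mathbb E\big[e^W\mathbf 1_A(X)\big]=\frac{Z(w')}{Z(w)}\,\pi_{w'}(A)\quad\text{for all measurable }A, \tag{1}$$
and that $\mathbb E\big[(1+e^W)\mathbf 1\{|W|>1/B\}\big]$ is negligible.

These conditions give $\mathbb Ee^W\le e^{2/B}$, and so $\Pr(X\in A,\ |W|\le1/B)\le e^{3/B}\pi_{w'}(A)$. After removing negligible mass, $\Pi_w$ is therefore at most $e^3\Pi_{w'}$. By Lemma 2, one sweep $S_{w'}$ carries an ensemble at $w$ to an ensemble at $w'$. The expected time and failure probability of that sweep grow by at most the factor $e^3$.

The *bit* of a link is $1$ with probability $\min\{1,e^{W-1}\}$, where $W$ is computed from the first point of the ensemble. Its mean $p$ satisfies
$$p\ge1/8,\qquad Z(w')/Z(w)=e\kappa p\,(1+\text{negligible}). \tag{2}$$
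At $w=w[F,1/M]$ we also define the *end bit*, which is $1$ with probability $\mathbf 1_{\Omega_F}(X)\,e^{V_w(X)-2}$. By Lemma 1 this is a valid probability, and its mean is
$$p_F=e^{-2}\operatorname{vol}\Omega_F/Z(w)\ge1/23. \tag{3}$$

### 3.3 The Schedule

We vary the common weight $t$ of one group of factors at a time. The group never contains a level-$J$ factor of $E_0$. Write the potential as $V_0+tH$, where $H$ is the sum of the terms $\psi(2^js_k)$ in the group, and let $Z_t$ be its normalizing constant.

Put $t_0=1/(4BM\Lambda)$. Since $0\le H\le4M\Lambda$ on $[-1,2]^n$, Lemma 1(c) shows that $W=-t_0H$ and $\kappa=1$ form a link from $t=0$ to $t=t_0$. We call it an *opening link*.

A *move* takes $t$ from one end of an interval $[t_-,t_+]\subseteq[t_0,1]$ to the other, in either direction, where $t_+\le2t_-$.

**Lemma 3.** *Consider a move through $\beta$-regular weights, and let $q=\ln(Z_0/Z_{t_-})$. Barring a failure, the move can be made along $O(L^3\sqrt{1+q})$ links. Each link is found by one observation, without knowledge of $q$.*

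*Proof.* Draw $X$ at parameter $t$ and let $Y=H(X)+\xi/t$, where $\xi$ is an independent standard exponential variable. The pair $(X,Y)$ has the log-concave density
$$(t/Z_t)\,e^{-V_0(x)-ty}\,\mathbf 1\{y\ge H(x)\}. \tag{4}$$
Hence $Y$ is log-concave. Its mean $\mu_t\ge0$ and variance $\sigma_t^2$ satisfy $-\mu_t'=\sigma_t^2\ge t^{-2}\ge1$. Convexity of $\ln Z_t$ gives $t\mu_t=1+t\,\mathbb EH\le1+\ln(Z_0/Z_t)$. By the Cauchy–Schwarz inequality,
$$\int_{t_-}^{t_+}\sigma_t\,dt\le\sqrt{t_-\,\mu_{t_-}}\le\sqrt{1+q}. \tag{5}$$

At the current $t$, compute independent copies $Y_1,\dots,Y_B$ from the ensemble. Observe $\hat y=\lceil Y_1\rceil$ and $D=\lceil\max_iY_i-\min_iY_i\rceil$. Barring a failure, every $Y_i$ is at most $4M\Lambda+L/t_0$. We truncate at this value, so the statistic has polynomially many values. By Fact A, again barring a failure, every $Y_i$ is within $L\sigma_t$ of $\mu_t$, and some $Y_i$ is at least $\sigma_t/(2C_0)$ away from $Y_1$. Thus
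$$|\hat y-\mu_t|\le2L\sigma_t,\qquad \sigma_t/(2C_0)\le D\le3L\sigma_t .$$

Step toward the target to $t'=t+\tau$, where $|\tau|=1/(16C_0BLD)$, or to the target itself if it is closer. Set $W=-\tau(Y-\hat y)$ and $\kappa=(t'/t)e^{-\tau\hat y}$. Then (1) follows from (4). With $U=|Y-\mu_t|/\sigma_t$ we have $|W|\le(U+2L)/(8BL)$. So $|W|>1/B$ forces $U>6L$, while always $e^W\le e^{1+U/8}$. The tail bound of Fact A now shows that we have a link.

It remains to count the links. The same estimates hold with any $u$ between $t$ and $t'$ in place of $t'$. Hence the probability of an event at parameter $u$ is at most $O(1)$ times its probability at $t$, plus a negligible term. The event $|Y-\mu_u|\le2\sigma_u$ has probability at least $3/4$ at $u$. By Fact A it has probability at most $2C_0\sigma_u/\sigma_t$ at $t$. It follows that $\sigma_t=O(\sigma_u)$.

Every link but the last has $|\tau|\sigma_t\ge1/(48C_0BL^2)$. It therefore contributes at least a constant times $L^{-3}$ to the integral in (5). ∎

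Let $F\subseteq F'\subseteq E$ be systems, and let $r=\ln(\operatorname{vol}\Omega_F/\operatorname{vol}\Omega_{F'})\le n\ln n$. A *height* is a number $\alpha=2^i/M$, with $i\ge0$ an integer, such that $\alpha M\le2n\ln n$. In particular $\alpha<1$. The *path* from $F$ to $F'$ at height $\alpha$ has three phases.

1. Go from $w[F,1/M]$ to $w[F,\alpha]$ by moves that double the barrier strength.
2. For $j=1,\dots,J$ in turn, take the group $\{(k,j):k\in F'\setminus F\}$. Cross its opening link, and then raise its weight by moves to $\alpha$, or to $1$ if $j=J$. This phase ends at $w[F',\alpha]$.
3. Go to $w[F',1/M]$ by moves that halve the barrier strength.

The path has $O(L^2)$ moves and opening links. In phases 1 and 3, the weights in a move are $\beta$-regular with $\beta=t_-\le\alpha$, and Lemma 1 gives $q\le3+\beta M$. In phase 2 they are $\beta$-regular with $\beta=\alpha$. There we have $Z_0\le3\operatorname{vol}\Omega_F$ and $Z_{t_-}\ge Z(w[F',\alpha])$, so $q\le3+\beta M+r$.

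If $\alpha M\ge r$, every move thus needs at most $C_1L^3\sqrt{\beta M}$ links, for an absolute constant $C_1$. We call this number the *budget* of the move. A move within its budget takes expected time
$$\tilde O\Big(\sqrt{\beta M}\,\big(m+\sqrt{mn/\beta}\,\big)\Big)=\tilde O(m\sqrt n), \tag{6}$$
because $\beta M\le2n\ln n$ and $M=\tilde O(m)$. The same bound covers an opening link, and hence the whole path.

**Lemma 4.** *For every system $F\subseteq E$, an ensemble at $w[F,1/M]$ can be generated, barring a failure, in expected time $\tilde O(m\sqrt n)$.*

*Proof.* Draw each point from $\pi_{w[E_0,1/M]}$ by rejection from the product density proportional to $e^{-V_\square}$. By Lemma 1(b), the acceptance probability is at least $e^{-2}/2$. Then follow the path from $E_0$ to $F$ at a height with $\alpha M\ge n\ln n$. ∎

### 3.4 The Estimator

Multiplying the estimated ratios along a path of the right height gives our main result.

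**Theorem 1.** *Let $F\subseteq E$ be systems with $m=|E|$ and $r=\ln(\operatorname{vol}\Omega_F/\operatorname{vol}\Omega_E)$. On a real RAM, and without knowing $r$, one can compute an $(\varepsilon,\delta)$-approximation of $e^{-r}$ in expected time*
$$\tilde O\big(m\sqrt{n(1+r)}\;\varepsilon^{-2}\log\delta^{-1}\big).$$
*In particular, given a relaxation $R$ of $P$ with $\ell(R)$ known, this time suffices for an $(\varepsilon,\delta)$-approximation of $\ell(P)$. In that case $r=\ln(\ell(R)/\ell(P))$, and $m$ is $n$ plus the number of arcs in the two input graphs.*

*Proof.* We first find a path. For $\alpha M=1,2,4,\dots$, generate an ensemble by Lemma 4 and try the path from $F$ to $E$ at height $\alpha$. Abandon the attempt as soon as a move exceeds its budget. The links found are valid at any height, and every attempt with $\alpha M\ge r$ is completed. So the first completed attempt has $\alpha M\le2(1+r)$. We record its links. By (6), the search takes time $\tilde O(m\sqrt n)$.

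By (2) and (3), up to negligible relative error,
$$e^{-r}=\frac{p_E}{p_F}\prod_{\text{links}}e\kappa p. \tag{7}$$
Generate a new ensemble and follow the recorded links again. Divide the bits into $\Gamma=O(L^2)$ batches: one for each move, one for each opening link, and one for each of the two end bits. In a batch of $b$ bits, observe each bit $\lceil C_2\Gamma b\,\varepsilon^{-2}\rceil$ times. Substitute the averages into (7).

The averages are independent, and their relative variances sum to at most $23\varepsilon^2/C_2$. The numerator and the denominator of the estimate therefore each have relative variance at most $\exp(23\varepsilon^2/C_2)-1$. Take $C_2$ to be a large constant. By Chebyshev's inequality the estimate is within a factor $1+\varepsilon$ with probability at least $3/4$, even after allowing for the error $2/N$ of Section 2.3.

A batch with $\beta$-regular weights has $b^2=\tilde O(\beta M)$. Its expected cost is
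$$\tilde O\Big(\varepsilon^{-2}\beta M\big(m+\sqrt{mn/\beta}\,\big)\Big)=\tilde O\Big(\varepsilon^{-2}m\big(\beta M+\sqrt{n\beta M}\,\big)\Big).$$
Since $\beta M\le2(1+r)=\tilde O(n)$, this is $\tilde O(m\sqrt{n(1+r)}\,\varepsilon^{-2})$. Finally, return the median of $O(\log\delta^{-1})$ independent runs. ∎

## 4 The Sampler

It remains to prove Lemma 2. Fix $\beta$-regular weights $w$, write $V=V_w$ and $\pi=\pi_w$, and discard the factors of weight zero. Note that each gradient $\nabla s_k$ is the incidence vector of an edge on $\{0,\dots,n\}$.

### 4.1 Tree Finding

The chain will use a tree Laplacian as its mass matrix. The tree is adapted to the scales
$$\gamma_k=\max\{\|s_k\|,\,2^{-j_k}\},\qquad\text{where }\|s_k\|^2=\mathbb E_\pi s_k^2 .$$

**Lemma 5.** *From $L$ independent samples of $\pi$ one can compute, in expected time $\tilde O(m)$, a weighted spanning tree on $\{0,\dots,n\}$ whose Laplacian $T$ has the following properties, except with negligible probability.*

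*(a) $\pi$ satisfies $\mathrm{PI}(T)$.*

*(b) The numbers $\omega_k=(\nabla s_k^\top T^{-1}\nabla s_k)^{1/2}$ are polynomial, and $\sum_k\omega_k/\gamma_k=\tilde O(\sqrt{mn/\beta})$.*

*Proof.* Let $g_k$ be the point of $[2^{-j_k},5]$ nearest to $2C_0L\max_i|s_k(X_i)|$, where $X_1,\dots,X_L$ are the samples. By Fact A, except with negligible probability, all $k$ satisfy
$$\min\{L\|s_k\|,5\}\le g_k\le2C_0L^2\gamma_k .$$
Fact A and Lemma 1(c) then show that the convex set $K=\{x:|s_k(x)|\le g_k\text{ for all }k\}$ has probability at least $1/2$.

For each $k$, consider the level $j=\max\{0,\lfloor\log_2(1/g_k)\rfloor-1\}$. Either $j=0$ or $j<j_k$, so $w_{kj}\ge\beta$. Also $1/4\le2^jg_k\le5$. The function $\psi''$ is even and decreases on $[0,\infty)$. On $K$ we therefore have
$$\nabla^2V\succeq\frac{\psi''(5)}{16}\,\beta G,\qquad\text{where } G=\sum_kg_k^{-2}\,\nabla s_k\nabla s_k^\top .$$
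The matrix $G$ is the Laplacian of a graph, which is connected because $E_0\subseteq E$. By Fact B, $\pi$ satisfies $\mathrm{PI}(c'\beta G)$ for an absolute constant $c'>0$.

Take $T_0$ from Fact C and put $T=c'\beta T_0$. Then (a) holds because $T_0\preceq G$. Moreover,
$$\sum_k\omega_k^2/g_k^2=\operatorname{tr}(T^{-1}G)=\tilde O(n/\beta).$$
Part (b) follows from $g_k\le5$, from $g_k=\tilde O(\gamma_k)$, and from the Cauchy–Schwarz inequality. ∎

### 4.2 Random Hinge Chain

Under the potential $V$, all forces change continuously. We introduce auxiliary variables that make them piecewise constant.

Let $\lambda(y)=e^{-\psi(y)}$ be the logistic function, so that $\psi'=\lambda-1$ and $\psi''=\lambda'=\lambda(1-\lambda)$. For a weight $w\in(0,1]$, define
$$p_w(\theta\mid y)=(1+w)\,\lambda'(\theta)\,\min\Big\{\frac{\lambda(\theta)}{\lambda(y)},\frac{1-\lambda(\theta)}{1-\lambda(y)}\Big\}^{w}\ \le\ 2\lambda'(\theta). \tag{8}$$
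The substitution $z=\lambda(\theta)$ shows that this function has mass $\lambda(y)$ on $\theta\le y$ and mass $1-\lambda(y)$ on $\theta>y$. So it is a density, and it can be sampled in constant time by inversion. The identity $1-\lambda(y)=e^{-y}\lambda(y)$ gives
$$e^{-w\psi(y)}\,p_w(\theta\mid y)=e^{-w(\theta-y)_+}\,(1+w)\lambda'(\theta)\lambda(\theta)^w. \tag{9}$$

Given $x\sim\pi$, draw the variables $\theta_{kj}$ independently from $p_{w_{kj}}(\cdot\mid2^js_k(x))$. By (9), the density of $x$ given $\theta$ is proportional to $e^{-U_\theta}$, where
$$U_\theta(x)=\sum_{k,j}w_{kj}\big(\theta_{kj}-2^js_k(x)\big)_+ .$$
Each factor has become a hinge, whose gradient changes only across one hyperplane. Given $x$, the hinges are active independently, with probabilities $1-\lambda(2^js_k(x))$. Since $w_{kj}^2\le w_{kj}$, we get
$$\mathbb E[\nabla U_\theta(x)\mid x]=\nabla V(x),\qquad \operatorname{Cov}(\nabla U_\theta(x)\mid x)\preceq\nabla^2V(x). \tag{10}$$

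One transition of the *random hinge chain* from $x$ is as follows.

- Draw $\theta$ as above, a velocity $v\sim\mathcal N(0,T^{-1})$, and a duration uniform on $[0,2]$.
- Follow $\ddot x=-T^{-1}\nabla U_\theta(x)$ from $(x,v)$ for that duration, and return the position.

We write $(x(t),v(t))$ for the trajectory.

**Lemma 6.** *For any positive definite $T$, if $x(0)\sim\pi$, then the trajectory is almost surely well defined, and $(x(t),v(t),\theta)$ has the same law for all $t$. The chain is reversible with respect to $\pi$.*

*Proof.* Fix $\theta$; almost surely the hyperplanes are distinct. Call a trajectory *simple* if it meets them finitely often, one at a time, and with nonzero normal velocity.

On simple trajectories the flow is injective and conserves $U_\theta(x)+v^\top Tv/2$. It also preserves Lebesgue measure. Indeed, its derivative along a parabolic piece is a shear. A crossing adds to the velocity perturbation a linear function of the position perturbation, which is again a shear. Hence the law at time $t$, restricted to trajectories that are simple so far, is dominated by the initial law.

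Such a trajectory can stop being simple within the next $h$ time units in only two ways. Either it is within distance $O(h(1+|v|))$ of two hyperplanes, or it is that close to one and has normal velocity $O(h)$. Both events have probability $O(h^2)$, with constants that depend on the fixed instance. Summing over $2/h$ intervals and letting $h\to0$ shows that almost every trajectory is simple. The domination is therefore an equality.

Negating the velocity reverses trajectories and preserves the law, which gives reversibility. ∎

Inequality (10) lets us show that the randomness of the forces does not slow the chain down.

**Lemma 7.** *If $\pi$ satisfies $\mathrm{PI}(T)$, the random hinge chain has spectral gap at least $1/24$.*

*Proof.* Change coordinates linearly so that $T=I$; this preserves (10). All norms $\|\cdot\|$ below are $L^2$ norms in stationarity. Let $u$ be smooth with compact support, and put $f=\mathcal Au$, where $\mathcal Au=\operatorname{tr}\nabla^2u-\nabla V\cdot\nabla u$. Integration by parts gives $\mathbb Ef=0$ and Bochner's identity
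$$\|f\|^2=\mathbb E|\nabla^2u|_{\mathrm F}^2+\mathbb E[\nabla u^\top\nabla^2V\,\nabla u]. \tag{11}$$
It also gives $\|\nabla u\|^2=-\mathbb E[(u-\mathbb Eu)f]$. By $\mathrm{PI}(I)$, it follows that $\|\nabla u\|\le\|f\|$.

Write $f_t=f(x(t))$ and $\phi_t=v(t)\cdot\nabla u(x(t))$. Then $\|\phi_t\|\le\|f\|$ and $\mathbb E[f_0\phi_0]=0$. The function $t\mapsto\phi_t$ is continuous and piecewise smooth, with
$$\dot\phi_t=v^\top\nabla^2u\;v-\nabla U_\theta\cdot\nabla u .$$
By Lemma 6 and (10), given $x(t)$ this derivative has mean $f_t$ and variance at most $2|\nabla^2u|_{\mathrm F}^2+\nabla u^\top\nabla^2V\,\nabla u$. Thus $\mathbb E[f_t\dot\phi_t]=\|f\|^2$, and (11) gives $\|\dot\phi_t\|^2\le3\|f\|^2$. Therefore
$$\|f\|^2\ge\mathbb E[f_0\phi_2]=\int_0^2\mathbb E[f_0\dot\phi_t]\,dt\ge2\|f\|^2-\sqrt3\,\|f\|\int_0^2\|f_0-f_t\|\,dt .$$
By the Cauchy–Schwarz inequality, the Dirichlet form $\frac14\int_0^2\|f_0-f_t\|^2dt$ of the chain is at least $\|f\|^2/24$.

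Finally, the functions $\mathcal Au$ are dense among the mean-zero functions in $L^2(\pi)$. To see this, suppose $g$ is orthogonal to all of them. By elliptic regularity, $g$ is smooth and $\mathcal Ag=0$. Then $\mathbb E|\nabla(\chi g)|^2=\mathbb E[g^2|\nabla\chi|^2]$ for every smooth cutoff $\chi$. Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$ shows that $g$ is constant. ∎

### 4.3 Fast Simulation

**Lemma 8.** *Suppose $T$ is a tree Laplacian that satisfies Lemma 5(b). A transition from $x\sim\pi$ can be simulated exactly, barring a failure, in expected time $\tilde O(m+\sqrt{mn/\beta})$.*

*Proof.* We describe how to store the trajectory and how to find its crossings. Then we bound the work.

*Storage.* Root the tree at $0$. For $a\ne0$, let $z_a=x_a-x_{\mathrm{parent}(a)}$, and let $\mu_a$ be the weight of the edge above $a$. Then $v^\top Tv=\sum_a\mu_a\dot z_a^2$. So the initial velocities $\dot z_a$ are independent Gaussians, and $\mu_a\ddot z_a$ is the total force on the subtree of $a$.

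We store each $z_a$ as a quadratic polynomial in time. When hinge $(k,j)$ switches at time $t^*$, the force on each endpoint of $k$ changes by $\pm w_{kj}2^j$. This adds $\pm w_{kj}2^j(t-t^*)^2/(2\mu_a)$ to every $z_a$ on the path from that endpoint to the root. A coordinate of $x$ is the sum of the $z_a$ along such a path. A heavy path decomposition splits a root path into $O(\log n)$ intervals. Segment trees that store interval sums of $1/\mu_a$ then support both updates and queries in time $O(\log^2n)$. Initialization and the final read-out take time $\tilde O(m)$.

*Speed bound.* Put $h=2^{-L}$, and call the multiples of $h$ *grid times*. By the Cauchy–Schwarz inequality, $|\ddot s_k|\le A\omega_k$, where $A=M\Lambda\max_{k'}\omega_{k'}$ is polynomial. By Lemma 6, $\dot s_k/\omega_k$ is standard normal at every grid time. The probability that any of these values exceeds $L/2$ in absolute value is $O(m2^Le^{-L^2/8})$, which is negligible. Since $hA\le L/2$, we may assume $|\dot s_k|\le L\omega_k$ throughout. The function
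$$d_{kj}(t)=\frac{|s_k(x(t))-2^{-j}\theta_{kj}|}{L\omega_k}$$
is then $1$-Lipschitz, and it vanishes when the hinge switches.

*Checks.* We check every factor at time $0$, and keep the times of later checks in a priority queue. Suppose a check at grid time $t$ finds $d=d_{kj}(t)$.

- If $d>2h$, the next check is at time $t+h\lfloor d/(2h)\rfloor$, unless this is past time $2$. The hinge cannot switch before then.
- If $d\le2h$, the factor is *critical*. We follow it exactly until $t+h$ and check it again then.

Given $x(t)$, the $\theta_{kj}$ are independent and, by (8), have densities at most $1/2$. So the events $d_{kj}(t)\le2h$ are conditionally independent, and each has probability at most $h$ times a polynomial. Independently of them, $|\dot s_k|\le hA\omega_k$ has probability at most $hA$. A union bound over the $O(1/h)$ grid times now shows that, barring a failure, at most one factor is critical at a time, and it satisfies $|\dot s_k|>hA\omega_k$. Its $s_k$ is then monotone on $[t,t+h]$. Hence at most one switch occurs in that interval, and we find it by solving a quadratic equation. Each check takes time $\tilde O(1)$.

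*Number of checks.* Fix a factor $(k,j)$ and consider the sum
$$Q=\sum_{\text{grid times }t<2}\frac{h}{\max\{d_{kj}(t),h\}} .$$
A critical check accounts for a term of size at least $1/2$. A noncritical check with value $d$ is followed by a pause of length between $d/4$ and $d/2$, during which $d_{kj}\le3d/2$. Unless it is the last check, it accounts for terms that total at least $1/6$. The factor is therefore checked at most $1+6Q$ times.

Let $\vartheta$ have the logistic density $\lambda'$ and be independent of $X\sim\pi$. The variable $S=s_k(X)-2^{-j}\vartheta$ is log-concave. It has $\|S\|\ge\gamma_k$, because $\mathbb E\vartheta=0$, $\mathbb E\vartheta^2\ge1$ and $j\le j_k$. Lemma 6, inequality (8) and Fact A give, for all $t$ and all $y>0$,
$$\Pr(d_{kj}(t)\le y)\le2\Pr(|S|\le L\omega_ky)\le2C_0L\,\frac{\omega_k}{\gamma_k}\,y .$$
It follows that
$$\mathbb EQ=2\int_0^{1/h}\Pr\big(d_{kj}(0)<1/z\big)\,dz\le2+4C_0L^2\,\frac{\omega_k}{\gamma_k}.$$
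Summing over the factors and using Lemma 5(b) completes the proof. ∎

### 4.4 Sweeps and Almost Uniform Sampling

A sweep updates the points $i=1,\dots,B$ in turn. To update point $i$, we build a tree from the other $L$ points by Lemma 5. We then run $48L$ steps of the lazy random hinge chain, which stays put with probability $1/2$. If the construction returns no tree, the point is left unchanged.

*Proof of Lemma 2.* Given the other points and the tree, the update of point $i$ is reversible with respect to $\pi$. So every update preserves $\Pi_w$. Part (b) now follows from Lemmas 5 and 8.

For part (a), let $K_i$ be the action of the $i$th update on densities with respect to $\Pi_w$. Let $A_i$ be averaging over the $i$th point. When the tree satisfies Lemma 5(a), Lemma 7 shows that the $48L$ lazy steps contract mean-zero functions of point $i$ by a factor $e^{-L}$ in $L^2(\pi)$. Other trees occur with negligible probability. Hence $\|K_i\rho-A_i\rho\|_1$ is negligible, uniformly over functions $\rho$ with values in $[0,1]$.

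Both operators preserve this class of functions and are contractions in $L^1$. For $\rho=d\nu/d\Pi_w$, a telescoping sum therefore shows that $K_B\cdots K_1\rho$ is within negligible $L^1$ distance of $A_B\cdots A_1\rho=|\nu|$. ∎

This completes the proof of Theorem 1. The same components give a sampler.

**Theorem 2.** *For any system $E$ of $m$ constraints, a point within total variation distance $\delta$ of the uniform distribution on $\Omega_E$ can be generated on a real RAM in expected time $m\sqrt n\,\log^{O(1)}(n/\delta)$. The same holds for a linear extension of an $n$-element poset, where $m$ is $n$ plus the number of arcs in the input graph.*

*Proof.* Generate an ensemble at $w[E,1/M]$ by Lemma 4, and draw the end bit from its first point. If the bit is $1$, output that point. Conditioned on this outcome, it is uniform on $\Omega_E$. Otherwise sweep and try again. By (3), $23L$ trials suffice, barring a failure. Each takes expected time $\tilde O(m+\sqrt{mnM})=\tilde O(m\sqrt n)$. By Section 2.3, the total error is at most $2/N\le\delta$. ∎

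## 5 Comparison of the Schemes

The table lists the counting bounds for constant $\delta$, omitting logarithmic factors and the common factor $\varepsilon^{-2}$. For the general volume algorithm we charge $O(m)$ time per membership query.

| Scheme | Any poset | $m=\tilde O(n)$ |
|---|---|---|
| Telescopic product [Talvitie et al., 2018a] | $n^5$ | $n^5$ |
| Relaxation Tootsie Pop [Talvitie et al., 2018b] | $r^2$ sampler calls | $r^2$ sampler calls |
| General volume algorithm [Cousins and Vempala, 2018; Liu et al., 2026] | $mn^3$ | $n^4$ |
| Random-to-random shuffle [Wang, 2026] | $n^4$ | $n^4$ |
| Theorem 1, empty relaxation | $mn$ | $n^2$ |
| Theorem 1, given relaxation | $m\sqrt{n(1+r)}$ | $n^{3/2}\sqrt{1+r}$ |

For sparse inputs with $r\le n^{1-c}$ and fixed $\varepsilon$, the bound for our entire computation is below Wang's $O(n^2\log n)$ bound for a single sample.

## 6 Discussion

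Relaxation annealing turns the quality of a relaxation into a guarantee on running time. A close relaxation allows a low barrier and hence a short schedule. The random hinges allow each step of the schedule to be simulated while most constraints are checked only rarely.

The results have limits. Unlike the sampler of Talvitie et al. [2018b], ours is approximate rather than perfect. It improves on Wang's sampling bound only when $m$ is well below $n^{3/2}$. Wang's bounds hold on a word RAM, whereas we assume exact real arithmetic and have not analyzed rounding errors. The hidden logarithmic factors are large and we have not implemented the scheme, so we make no claim about its speed in practice.

Two questions remain open here. Can the sampler be made to run in time $\tilde O(m+n^{3/2})$? And can a better mass matrix remove the factor $\sqrt n$ altogether?
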